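# Protein Threading in a Random Homolog Model: Exact Algorithms and an Integrality Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Protein threading with pairwise contacts and variable gaps is NP-hard. Xu, Li and Xu found it easy in practice and left the explanation open. We study it in a random model of a homologous sequence–template pair. The model has fixed score tables that favor the true residues on average, boundedly many contacts per residue, bounded independent loop lengths, and $M$ cores of a common length $m$ exceeding a large constant.

We give a polynomial-time algorithm that, with high probability, finds an exactly optimal alignment in two cases. In the first, the singleton scores are informative and the contact graph is arbitrary. In the second, the contacts may carry all the information, provided that they are informative, non-additive and form an expander. With polylogarithmic core length, non-additive contacts alone give approximate recovery on every contact graph.

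For regular templates with no contact inside a core and at most one between any two cores, we also find a threshold for the linear relaxation used in RAPTOR. It is the sign of a number that does not depend on the topology or the length. On one side the relaxation is integral with probability at least $1-Me^{-cm}$. On the other it has a linear gap with high probability, even on instances that our algorithm solves.

**Keywords:** Protein Threading, Average-Case Analysis, Dynamic Programming, Linear Programming, Integrality

## 1 Introduction and Previous Work

Laboratory determination of a protein structure is slow, and many new proteins adopt folds that are already known. *Protein threading* exploits this by placing the conserved segments (cores) of a known structure (template) on a query sequence so as to minimize an energy. Dynamic programming handles singleton and gap terms. Once pairwise contact terms are added, the problem is NP-hard [Lathrop, 1994; Akutsu & Miyano, 1999].

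The known running time guarantees for exact threading rely on the shape of the contact graph. They require, for example, non-crossing contacts [Akutsu & Miyano, 1999], or are exponential in the topological complexity [Xu *et al.*, 1998] or the treewidth [Xu *et al.*, 2005]. General graphs are treated by the frozen approximation [Godzik *et al.*, 1992], branch-and-bound [Lathrop & Smith, 1996], integer programming [Xu *et al.*, 2003; Andonov *et al.*, 2004] or message passing [Muntoni *et al.*, 2020]. None of these is guaranteed to reach the optimum in polynomial time.

Xu, Li and Xu [2004] found that the linear relaxation used in RAPTOR was integral on about 99% of their instances, almost regardless of topology and length. They concluded that threading is polynomial in practice, and noted that their cutting plane analysis does not fully account for this. The polytope itself is not integral, since one interaction between non-consecutive cores already creates fractional vertices [Yanev *et al.*, 2006]. We therefore look for an explanation in the way the scores arise.

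Let the template have $M$ cores of $m$ residues each. Let $V$ be the set of cores, and number their residues $1,\dots,N$, where $N=Mm$. Some pairs of residues are *contacts*, and each residue belongs to at most $\Delta$ contacts. The query is $s_1\dots s_n$, over a finite alphabet $\Sigma$. Each residue $i$ has a label $\sigma_i$, such as an environment class. Each contact has a label $\tau_{ij}=\tau_{ji}$, such as a distance class. The label sets are finite.

**Definition 1.** *An alignment $f$ is a sequence of integer offsets $0\le o_1\le\dots\le o_M\le n-N$. It sends residue $i$ of core $k$ to position $f(i)=i+o_k$. Its loop lengths are $o_{k+1}-o_k$ for $0\le k\le M$, where $o_0=0$ and $o_{M+1}=n-N$. It is optimal if it minimizes*

$$E(f)=\sum_i \mathrm{Single}(\sigma_i,s_{f(i)})+\sum_{\text{contacts }\{i,j\}}\mathrm{Pair}(\tau_{ij},s_{f(i)},s_{f(j)})+\sum_{k=0}^M \mathrm{Gap}_k(o_{k+1}-o_k).$$

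Knowledge-based potentials treat structural labels as random variables that depend on the amino acids present [Sippl, 1990; Bowie *et al.*, 1991]. We take this premise as our model. The contacts are fixed, and we make the following assumptions.

(1) The loop lengths of a true alignment $f^*$ are independent and identically distributed on $\{0,\dots,\Lambda\}$, with mean $\mu>0$. Other alignments may have loops of any length.

(2) Given the loop lengths, the letters are independent, with a law $Q$ of full support.

(3) Given the loop lengths and the letters, the labels are independent, with $\sigma_i\sim W_1(\cdot\mid s_{f^*(i)})$ and $\tau_{ij}\sim W_2(\cdot\mid s_{f^*(i)},s_{f^*(j)})$.

(4) All scores are integers, and $|\mathrm{Gap}_k(x)|\le\Gamma(1+x)$. Both $W_2$ and Pair are symmetric in their two letters. The distributions are rational and known.

(5) Let $a,b,a',b'$ be independent letters of law $Q$, with $\sigma\sim W_1(\cdot\mid a)$ and $\tau\sim W_2(\cdot\mid a,b)$. Both of the following margins are nonnegative:

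$$\delta_1=\mathbb E\,\mathrm{Single}(\sigma,a')-\mathbb E\,\mathrm{Single}(\sigma,a),$$

$$\delta_2=\min\{\mathbb E\,\mathrm{Pair}(\tau,a,b'),\ \mathbb E\,\mathrm{Pair}(\tau,a',b')\}-\mathbb E\,\mathrm{Pair}(\tau,a,b).$$

By Gibbs' inequality, (5) holds for the usual scores $-\log W_1$ and $-\log W_2$, when these are finite and are scaled and rounded finely enough. Each margin is then positive unless its labels are independent of the letters.

For sets of cores $A$ and $A'$, let $e(A,A')$ count the ordered contacts $(i,j)$ with $i$ in a core of $A$ and $j$ in a core of $A'$. Put $\mathrm{vol}(A)=e(A,V)$.

**Definition 2.** *For $0<\gamma<1$, a template is $\gamma$-expanding if $e(A,V\setminus A)\ge\gamma m|A|$ whenever $|A|\le\gamma M$. It is diffuse if every residue has exactly $\Delta$ contacts, no contact lies inside a core, and any two cores share at most one contact. The law $W_2$ is non-additive if it is not of the form $W_2(\tau\mid a,b)=h(\tau,a)+h(\tau,b)$.*

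For example, take a simple $m$-regular graph on the cores and give each edge its own residue at both ends. This template is diffuse. For large fixed $m$, almost every such graph makes it $1/4$-expanding [Bollobás, 1988].

Our main result, Theorem 2, says that for $m$ above a constant, an exactly optimal alignment can be found in polynomial time with high probability in each of two cases:

- **Case (a):** $\delta_1>0$. The topology is arbitrary, and the pair scores may be any fixed multiple stronger than the singleton scores.
- **Case (b):** $\delta_2>0$, $W_2$ is non-additive, and the template is $\gamma$-expanding. No singleton information is needed.

Case (b) is the harder one, as the *sign model* shows. In this model the letters are uniform in $\{\pm1\}$, the loop lengths are uniform in $\{0,1\}$, and $\tau\in\{\pm1\}$ equals $ab$ with probability $(1+\rho)/2$, where $0<\rho<1$. The only score is $\mathrm{Pair}=-\tau ab$. On the example above, the letters of any one core are independent of all the labels, and the graph of interacting cores has treewidth $\Omega(M)$. We will see that the linear relaxation has a gap of order $N$. Nevertheless, most cores can be located once $m\ge C/\rho^2$, which is the best possible order.

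We know of no earlier average-case guarantee of this kind for threading. The closest results concern alignment without pairwise terms. Ganesh and Sy [2020] compute edit distance quickly under a random indel channel, and Kim and Lamacraft [2024] infer a hidden random walk from noisy local observations. Chase and Peres [2021] align at successively finer scales by comparing substrings directly, which is not possible in the sign model.

Several ingredients come from earlier work. Optimizing one end of each contact with the other end fixed is the frozen approximation. Averaging over the uncertain position of the other end occurs in the mean-field equations of Muntoni *et al.* [2020]. Cleaning an approximate solution until only small components remain follows Alon and Kahale [1997]. Dual certificates for random linear programs are used by Daskalakis *et al.* [2007].

Section 2 presents the algorithm and proves its guarantees. Section 3 determines when the linear relaxation is integral on diffuse templates. Section 4 discusses limitations and open questions.

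## 2 Theoretical Analysis

Positive constants $c,C,m_0$ may depend on $\Delta,\Lambda,\Gamma,\gamma$, the distributions and the tables. They never depend on $M$, $m$ or the contact graph. "With high probability" means with probability tending to 1 as $M\to\infty$, uniformly in $m$ and the graph. We assume $m\ge2\Lambda$, so that $n\le2N$.

We condition on the loop lengths except when estimating them. Each label is generated from its letters and an independent coin. We use the following consequence of the bounded differences inequality [McDiarmid, 1989]. Suppose that $Y$ is a sum of at most $t$ bounded terms, each term depends on boundedly many letters and coins, and each letter or coin affects boundedly many terms. Then

$$\Pr(|Y-\mathbb EY|\ge\lambda)\le2\exp(-c\lambda^2/t).\tag{1}$$

Two cores are *adjacent* if they are consecutive or share a contact. Connected sets and components refer to this adjacency. Let $\mathrm{Err}(f)$ be the set of cores on which $f$ differs from $f^*$.

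### 2.1 Coarse-to-Fine Method

Suppose that $W_2$ is non-additive. For some label $\tau_0$, the symmetric form $(u,v)\mapsto\mathbb E[W_2(\tau_0\mid a,b)u(a)v(b)]$ does not vanish on the functions of mean zero. By polarization it is nonzero at some $(u,u)$. Taking $\varphi$ to be plus or minus the centered indicator of $\tau_0$, we obtain rational-valued functions with

$$|u|,|\varphi|\le1,\qquad \mathbb Eu(a)=\mathbb E\varphi(\tau)=0,\qquad \rho:=\mathbb E[\varphi(\tau)u(a)u(b)]>0.\tag{2}$$

Any pair satisfying (2) will do. In the sign model we take $u(a)=a$ and $\varphi(\tau)=\tau$.

For a power of two $w$, cut the query into *blocks* of $w$ consecutive positions, the last block having between $w$ and $2w-1$. The *window of radius $r$* around a position is the union of the blocks at most $r$ blocks away from its own. For alignments $p,q$ and radii $r,r'$, define

$$Z(p,q)=\sum_{\text{ordered contacts }(i,j)}\varphi(\tau_{ij})\sum_{x,y}u(s_x)u(s_y).$$

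In the inner sum, $x$ ranges over the window of radius $r$ around $p(i)$, and $y$ over the window of radius $r'$ around $q(j)$, subject to $(x-y)(i-j)>0$. We use three versions:

- $Z_w$, for $w>1$, has block width $w$ and radii $(2,8)$;
- $Z_1$ has block width 1 and radii $(0,8)$;
- $Z_0$ has block width 1 and radii $(0,0)$.

We say that $p$ *captures* $i$ if $f^*(i)$ lies in the window around $p(i)$, and likewise for $q$. Let $K_w(p,q)$ count the ordered contacts $(i,j)$ for which, in $Z_w$, $p$ captures $i$ and $q$ captures $j$. Since $u$ is centered, a term $\varphi(\tau_{ij})u(s_x)u(s_y)$ has mean zero unless $\{x,y\}=\{f^*(i),f^*(j)\}$. The order condition then forces $x=f^*(i)$. Hence, for fixed $p$ and $q$,

$$\mathbb EZ_w(p,q)=\rho K_w(p,q).\tag{3}$$

The method has an accuracy parameter $\eta\le1/e$, which is either a constant or a constant divided by $\log M$. Put $L=\log(1/\eta)$. Let $w_0$ be the largest power of two with $w_0^2\le LM/\sqrt{\log M}$. Lemma 1 below supplies a family $\mathcal A_w$ of alignments for each *scale* $w=w_0,w_0/2,\dots,1$.

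**Stage 1.** Maximize $Z_{w_0}$ over $\mathcal A_{w_0}\times\mathcal A_{w_0}$, and let $p_{w_0}$ be the first member of a best pair. For each smaller scale in turn, let $p_w$ maximize $Z_w(\cdot,p_{2w})$ over $\mathcal A_w$.

**Stage 2.** Start from $(p,q)=(p_1,p_1)$. Maximize $Z_0(p,q)$ over all alignments in one argument, with the other fixed. Repeat while either argument allows a strict increase, and set $g=p$.

In case (a), these two stages are skipped, and $g$ minimizes the singleton part of $E$.

**Stage 3.** Start from $f=g$. A *move* selects a connected set $D$ of at most $\log M/\log m$ cores whose bordering loops in $f$ have total length at most $2\Lambda|D|$. It replaces $f$ by an alignment that agrees with $f$ outside $D$. While some move lowers $E$, make it. After each move, restore $g$ on every component of the set where $f$ and $g$ differ for which doing so lowers $E$. Output $f$.

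Stage 1 works because two quantities depend on $w$ in the same way. The true offsets form a random walk, so $\exp(O(M/w^2))$ alignments suffice to approximate them within $O(w)$. We will show that $Z_w$ misleads on a given pair with probability $\exp(-\Omega(\rho^2Mm/w^2))$. Thus one condition on $\rho^2m$ serves at every scale.

### 2.2 Locating the Cores from Contacts Alone

In Lemmas 1–4 the constants depend only on $\Delta$, $\Lambda$ and $|\Sigma|$.

**Lemma 1.** *There are families $\mathcal A_w$ with $\log|\mathcal A_w|\le CLM/w^2$, over which any sum of functions of single offsets can be maximized in polynomial time. The family $\mathcal A_1$ contains all alignments. With high probability, every $\mathcal A_w$ contains an alignment $p_w^\circ$ whose offsets are within $2w$ of the true ones on all but $2\eta M$ cores, with $p_1^\circ=f^*$.*

*Proof.* Put $\ell=\lfloor w^2/(40\Lambda^2L)\rfloor$. If $\ell\le1$, take all alignments and $p^\circ_w=f^*$. There are at most $2^{M+\Lambda(M+1)}$ alignments, which meets the bound.

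Otherwise let $G=\lceil M/\ell\rceil$ and $k_t=\min(t\ell,M)$ for $0\le t\le G$. Group $t$ consists of the cores $k_{t-1}+1,\dots,k_t$. Put $\nu_t=\lfloor\mu(k_t-k_{t-1})/w\rfloor$. A member of $\mathcal A_w$ is given by integers

$$0=z_0\le z_1\le\dots\le z_G\le\frac{n-N}{w},\qquad\sum_t|z_t-z_{t-1}-\nu_t|\le3G.\tag{4}$$

Its offset at $k_t$ is $wz_t$. The other offsets are interpolated linearly and rounded down. There are at most $2^G\binom{4G}{G}\le2^{5G}$ members. Dynamic programming over $t$, $z_t$ and the partial sum in (4) performs the maximization.

Let $o_k^*$ be the true offsets, and define $p^\circ_w$ by $z_t=\lfloor o^*_{k_t}/w\rfloor$. Let $\xi_t$ be the maximum of $|o_k^*-o^*_{k_{t-1}}-\mu(k-k_{t-1})|/w$ over group $t$. The $\xi_t$ are independent. The maximal inequalities of Doob and Hoeffding give

$$\mathbb E\xi_t^2\le1/40,\qquad\Pr(\xi_t\ge1/4)\le2\eta^5\le\eta^3/e.$$

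The $t$-th summand in (4) is at most $\xi_t+2$. By Chebyshev's inequality, (4) therefore fails with probability at most $1/G$.

If $\xi_t<1/4$, the error throughout group $t$ is at most $w/2+w+1\le2w$. Put $h=\lfloor\eta G\rfloor+1$. The probability that at least $h$ groups have $\xi_t\ge1/4$ is at most $\binom Gh(\eta^3/e)^h\le\eta^{2h}$. Otherwise these groups contain at most $\eta G\ell\le2\eta M$ cores.

At scale $w_0/2^j$ we have $G\ge4^j\sqrt{\log M}$. So the terms $1/G$ sum to $o(1)$, as do the terms $\eta^{2h}$ for constant $\eta$. If $\eta$ is of order $1/\log M$, the latter sum is $O(\eta^2\log M)=o(1)$. ∎

For blocks $B,B'$ of one scale, define

$$T(B,B')=\sum_{x\in B,\ y\in B',\ x<y}u(s_x)u(s_y).$$

The next lemma is the main estimate. It needs no assumption on the arrangement of the contacts.

**Lemma 2.** *For each scale $w$ there is an event $\Omega_w$, of probability at least $1-Cw/N$, with the following property. Fix blocks $B_e,B'_e$ for some of the contacts $e$, using each block at most $4\Delta w$ times. Let $Y=\sum_e\varphi(\tau_e)T(B_e,B'_e)$. Then for $0<\varepsilon\le1$,*

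$$\Pr(\Omega_w\text{ and }|Y-\mathbb EY|\ge\varepsilon N)\le4\exp(-c\varepsilon^2N/w^2).$$

*Proof.* Let $\mathcal F$ record the composition of every block, that is, the number of occurrences of each letter. Put $U_B=\sum_{x\in B}u(s_x)$ and $H_B=U_B^2+|B|$. According as $B$ precedes, equals or follows $B'$, the value of $T(B,B')$ is

$$U_BU_{B'},\qquad\tfrac12\Big(U_B^2-\sum_{x\in B}u(s_x)^2\Big),\qquad\text{or }0.$$

Thus $T_e=T(B_e,B'_e)$ is determined by $\mathcal F$, and $|T_e|\le(H_{B_e}+H_{B'_e})/2$. Since $U_B$ is subgaussian with variance parameter at most $2w$,

$$\mathbb E\exp(H_B/(8w))\le2.\tag{5}$$

In particular $\mathbb EH_B^k=O(w^k)$ for fixed $k$. Let $\Omega_w$ be the event $\sum_BH_B^2\le CwN$. This sum has mean $O(wN)$ and variance $O(w^3N)$, which gives the claimed probability. On $\Omega_w$ we have $\sum_eT_e^2\le Cw^2N$.

**Step 1: fluctuations given $\mathcal F$.** Given $\mathcal F$, the letters of each block are arranged uniformly at random, independently between blocks. Let $\omega_x$ be the sum of $|T_e|$ over the contacts with a true end at position $x$. Reveal the letters in order of nonincreasing $\omega_x$, and then the coins.

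The completions following two possible letters at $x$ can be coupled to differ by a swap of $x$ with a later-revealed position $z$ of the same block. The martingale increment is therefore at most $2(\omega_x+\omega_z)\le4\omega_x$ in absolute value. The coin of $e$ contributes at most $2|T_e|$. Since $\sum_x\omega_x^2\le2\Delta\sum_eT_e^2$, Azuma's inequality gives, on $\Omega_w$,

$$\Pr\big(|Y-\mathbb E[Y\mid\mathcal F]|\ge\varepsilon N/2\ \big|\ \mathcal F\big)\le2\exp(-c\varepsilon^2N/w^2).$$

**Step 2: fluctuations of the conditional mean.** We have $\mathbb E[Y\mid\mathcal F]=\sum_eY_e$, where $Y_e=\psi_eT_e$ and $\psi_e=\mathbb E[\varphi(\tau_e)\mid\mathcal F]$. Let $\hat Q,\hat Q'$ be the letter frequencies in the blocks containing the true ends of $e$. Because $\varphi$ is centered,

$$|\psi_e|\le\min\{1,\ \|\hat Q-Q\|_1+\|\hat Q'-Q\|_1+2/w\}.$$

The term $2/w$ covers sampling without replacement when the two blocks coincide. Consequently $\mathbb E\psi_e^8\le Cw^{-4}$. Also $\mathbb ET_e^8\le Cw^8$, so $\mathbb EY_e^4\le Cw^2$.

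For $|\lambda|\le1/(16w)$, (5) gives $\mathbb Ee^{2|\lambda Y_e|}\le2$. The inequality $e^z\le1+z+z^2e^{|z|}$ and Cauchy–Schwarz then give

$$\mathbb E\exp(\lambda(Y_e-\mathbb EY_e))\le\exp(C\lambda^2w).$$

Each $Y_e$ depends on at most four blocks, and each block affects at most $6\Delta w$ of the $Y_e$. We can therefore color the terms with $\chi=24\Delta w$ colors so that terms of one color are independent. Applying Hölder's inequality across the colors, as in [Janson, 2004], we get for $|\theta|\le1/(16w\chi)$

$$\mathbb E\exp\Big(\theta\sum_e(Y_e-\mathbb EY_e)\Big)\le\prod_e\Big(\mathbb Ee^{\theta\chi(Y_e-\mathbb EY_e)}\Big)^{1/\chi}\le\exp(C\theta^2w^2N).$$

Taking $\theta=\pm c\varepsilon/w^2$ bounds the probability of a deviation of $\varepsilon N/2$ by $2\exp(-c\varepsilon^2N/w^2)$. The two steps prove the lemma. ∎

**Lemma 3.** *Let $m\ge CL/(\rho^2\eta^2)$. With high probability,*

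$$|Z_w(p,q)-\rho K_w(p,q)|\le\rho\eta N\tag{6}$$

*for every scale $w$, every $p\in\mathcal A_w$ and every $q\in\mathcal A_w\cup\mathcal A_{2w}$, where $\mathcal A_{2w_0}=\emptyset$. The same bound holds for $Z_0$ on all pairs of alignments.*

*Proof.* Split $Z_w$ according to whether $i<j$ and to the place of each block in its window. This gives at most $2\cdot5\cdot17$ sums. Each has the form required in Lemma 2, because alignments are injective. By (3), Lemma 2 and a union bound, the failure probability at scale $w$ is at most

$$\frac{Cw}N+C\exp\Big(\frac M{w^2}\big(CL-c\rho^2\eta^2m\big)\Big)\le\frac{Cw}N+C\exp(-LM/w^2).$$

These bounds sum to $o(1)$ over the scales. The calculation at $w=1$ also covers $Z_0$. ∎

The bound (6) is uniform, so it applies to the alignments chosen by the algorithm even though all scales use the same data.

For $w>1$, let $A_w$ be the set of cores whose offset in $p_w$ is wrong by at least $4w$. Let $A_1=\mathrm{Err}(p_1)$ and $\beta=6\Delta\eta$.

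**Lemma 4.** *On the events of Lemmas 1 and 3, $\mathrm{vol}(A_{w_0})\le\beta N$, and $e(A_w,V\setminus A_{2w})\le\beta N$ for all $w<w_0$.*

*Proof.* A window of radius $r$ captures every residue whose error is at most $rw$. So the cores that $p_w^\circ$ does not fully capture have volume at most $2\Delta\eta N$. On the other hand, $p_w$, as the first argument of $Z_w$, captures no residue of $A_w$.

For the best pair $(p_{w_0},q)$ at the top scale, (6) gives

$$\mathrm{vol}(V)-\mathrm{vol}(A_{w_0})\ge K_{w_0}(p_{w_0},q)\ge K_{w_0}(p^\circ_{w_0},p^\circ_{w_0})-2\eta N\ge\mathrm{vol}(V)-\beta N.$$

At a smaller scale, let $J$ count the ordered contacts whose second end is captured by $p_{2w}$. Outside $A_{2w}$ the error of $p_{2w}$ is less than $8w$, so all residues there are captured. Hence

$$J-e(A_w,V\setminus A_{2w})\ge K_w(p_w,p_{2w})\ge K_w(p_w^\circ,p_{2w})-2\eta N\ge J-\beta N.\qquad∎$$

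**Theorem 1.** *Let $W_2$ be non-additive, let $\rho$ be as in (2), and fix $0<\varepsilon\le1$. Stage 1 runs in polynomial time. For a suitable $\eta$, each of the following holds with high probability.*

*(i) If the template is $\gamma$-expanding and $m\ge C/\rho^2$, then $p_1$ misplaces at most $\varepsilon M$ cores.*

*(ii) For an arbitrary template, if $m\ge C\rho^{-2}(\log M)^2\log\log M$, then $p_1$ correctly places both ends of all but $\varepsilon N$ contacts.*

*Here $C$ depends only on $\varepsilon,\Delta,\Lambda,|\Sigma|$ and, in (i), on $\gamma$.*

*Proof.* The top scale requires $\exp(O(\sqrt{\log M}))$ evaluations. Every other scale is one dynamic program, since $Z_w(\cdot,q)$ is a sum of functions of single offsets.

Write $A=A_{2w}$ and $A'=A_w$. Lemma 4 gives

$$\mathrm{vol}(A')\le e(A,A')+\beta N\le\mathrm{vol}(A)+\beta N.\tag{7}$$

There are at most $\log_2M$ scales, so $\eta=\varepsilon/(6\Delta\log_2M)$ proves (ii).

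For (i), take $\eta=\varepsilon\gamma^3/(60\Delta^2)$. We prove by downward induction that

$$\mathrm{vol}(A_w)\le2\Delta\beta N/\gamma.\tag{8}$$

Lemma 4 gives this at $w_0$. For the induction step put $R=A\cup A'$. By expansion, each core has volume at least $\gamma m$. So (7) and the induction hypothesis imply $|R|\le5\Delta\beta M/\gamma^2\le\gamma M$. Therefore

$$e(A,V\setminus R)\ge e(R,V\setminus R)-\beta N\ge\gamma m|R|-\beta N\ge\frac\gamma\Delta\mathrm{vol}(A)-\beta N.$$

Since $e(A,A')\le\mathrm{vol}(A)-e(A,V\setminus R)$, the first inequality of (7) yields

$$\mathrm{vol}(A')\le(1-\gamma/\Delta)\,\mathrm{vol}(A)+2\beta N.$$

This proves (8). Finally, $|A_1|\le\mathrm{vol}(A_1)/(\gamma m)\le\varepsilon M$. ∎

The order $1/\rho^2$ in (i) cannot be improved, even with unlimited computation.

**Proposition 1.** *In the sign model with $m\le1/(6\Delta\rho^2)$, every estimator misplaces each core with probability at least $1/8$.*

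*Proof.* Reveal the offsets of all other cores. With probability $1/2$, the two loops bordering the given core have total length 1, and its two positions are then equally likely. The letters have the same law under both. Given the letters, at most $\Delta m$ labels change their law, each with relative entropy at most $\rho\log\frac{1+\rho}{1-\rho}\le3\rho^2$, as $\rho<1/2$ here. By Pinsker's inequality the total variation distance is at most $1/2$. So the conditional error probability is at least $1/4$. ∎

### 2.3 Reaching an Optimal Alignment

For constant $m$, the optimum can differ from $f^*$ in linearly many places. We now show that all such differences can be found by small moves.

We use two elementary facts. First, every term of $E$ and every order constraint involves one core or two adjacent cores. Suppose that no core outside $D$ and adjacent to $D$ belongs to $\mathrm{Err}(f)$. Then the map $f_D$, equal to $f$ on $D$ and to $f^*$ elsewhere, is an alignment. If $D$ ranges over the components of any set containing $\mathrm{Err}(f)$, then

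$$E(f)-E(f^*)=\sum_D\big(E(f_D)-E(f^*)\big).\tag{9}$$

The same additivity holds with any alignment in place of $f^*$.

Second, each core is adjacent to at most $\Delta m+2$ others, so there are at most $M(Cm)^k$ connected sets of $k$ cores. A run of $k$ consecutive cores whose bordering loops have total length $X$ can be rearranged in $\binom{X+k}k\le2^{X+k}$ ways. So if the loops of $f$ bordering $D$ have total length at most $2\Lambda|D|$, at most $C^{|D|}$ alignments agree with $f$ outside $D$. This condition always holds for $f^*$. Put

$$\kappa(D)=\frac{\log M+|D|\log m}{m}.$$

Then, for a sufficiently large constant $C'$,

$$\sum_{D\text{ connected}}\ \sum_{h,h':\ \mathrm{Err}(h),\mathrm{Err}(h')\subseteq D}e^{-C'm\kappa(D)}=o(1).\tag{10}$$

**Lemma 5.** *Assume case (a) or (b), and $m\ge m_0$. With high probability, every connected set $D$ and every alignment $h$ with $\mathrm{Err}(h)\subseteq D$ satisfy*

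$$cm|\mathrm{Err}(h)|-Cm\kappa(D)\le E(h)-E(f^*)\le Cm|\mathrm{Err}(h)|.$$

*In case (a), the same holds for the singleton part of $E$.*

*Proof.* Let $k=|\mathrm{Err}(h)|\ge1$. The loops bordering $\mathrm{Err}(h)$ have the same total length in $h$ and $f^*$, so the gap terms change by $O(k)$. Only $O(mk)$ other terms change. This gives the upper bound.

Each misplaced residue contributes $\delta_1$ to the expected difference. Consider a contact with a misplaced end. Both alignments are increasing, so its old and new pairs of positions have at most one position in common. By symmetry it contributes at least $\delta_2$. In case (b) there are at least $\gamma mk/2$ such contacts.

Thus, in either case, the expected difference is at least $2c_0mk$ for a constant $c_0>0$, once $m\ge m_0$. By (1), the difference is less than $c_0mk-t$ with probability at most

$$2\exp\big(-c(c_0mk+t)^2/(mk)\big)\le2\exp(-4cc_0t).$$

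Take $t=Cm\kappa(D)$ and apply (10). The proof for the singleton part is the same. ∎

**Lemma 6.** *Assume case (a) or (b), and $m\ge m_0$. In case (b), take $\eta=\gamma^3/(60\Delta^2)$. With high probability there is a set $R\supseteq\mathrm{Err}(g)$ such that $|R\cap D|\le C\kappa(D)$ for every connected $D$ adjacent to no core of $R\setminus D$.*

*Proof.* In case (a), take $R=\mathrm{Err}(g)$. Restoring $f^*$ on $D$ cannot lower the singleton energy of $g$. So the singleton energy of $g_D$ is at most that of $f^*$, and Lemma 5 gives the bound.

In case (b), let $(p,q)$ be the final pair of Stage 2, and take $R=\mathrm{Err}(p)\cup\mathrm{Err}(q)$. Since $Z_0$ never decreased, (6) gives

$$K_0(p,q)\ge K_0(p_1,p_1)-2\eta N\ge\mathrm{vol}(V)-2\,\mathrm{vol}(A_1)-2\eta N.$$

Hence $\mathrm{vol}(R)\le4\,\mathrm{vol}(A_1)+4\eta N$. By (8), $|R|\le52\Delta^2\eta M/\gamma^2\le\gamma M$.

For fixed alignments $h,h'$, put $R'=\mathrm{Err}(h)\cup\mathrm{Err}(h')$ and

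$$\Phi(h,h')=\big(Z_0(h,h')-Z_0(f^*,h')\big)+\big(Z_0(h,h')-Z_0(h,f^*)\big).$$

If $|R'|\le\gamma M$, then (3) and expansion give

$$\begin{aligned}\mathbb E\Phi&=-\rho\,e(\mathrm{Err}(h),V\setminus\mathrm{Err}(h'))-\rho\,e(\mathrm{Err}(h'),V\setminus\mathrm{Err}(h))\\&\le-\rho\,e(R',V\setminus R')\le-\rho\gamma m|R'|.\end{aligned}$$

Only contacts meeting $R'$ contribute to $\Phi$, so (1) gives $\Pr(\Phi\ge0)\le2e^{-cm|R'|}$. By (10), with high probability $\Phi(h,h')<0$ whenever $R'$ lies in a connected set $D$ and $C\kappa(D)<|R'|\le\gamma M$.

Now take $D$ as in the statement, with $h=p_D$ and $h'=q_D$. Then $R'=R\cap D$. The first bracket in $\Phi$ is the amount by which $Z_0(p,q)$ falls when $p$ is restored to $f^*$ on $D$. It is nonnegative because Stage 2 has stopped. The same holds for the second bracket. Thus $\Phi\ge0$, and $|R\cap D|\le C\kappa(D)$. ∎

**Theorem 2.** *Under assumptions (1)–(5), suppose that either*

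*(a) $\delta_1>0$; or*

*(b) $\delta_2>0$, $W_2$ is non-additive, and the template is $\gamma$-expanding.*

*There is a constant $m_0$ such that for $m\ge m_0$ the algorithm of Section 2.1 runs in time polynomial in $n$ and, with high probability, returns an alignment of minimum energy.*

*Proof.* Stage 1 is polynomial by Theorem 1. Each iteration of Stage 2 is a dynamic program, as is the computation of $g$ in case (a). By the counts preceding (10), each iteration of Stage 3 examines $M^{O(1)}$ moves. Both $Z_0$ and $E$ take $O(N)$ distinct values, so each of these stages has $O(N)$ iterations.

Let $f$ be the output, and let $f'$ be an optimal alignment. Neither can be improved by restoring $g$ on a component of the set where it differs from $g$. For $f$ this follows from the restoration step and additivity. For $f'$ it follows from optimality.

Assume the conclusions of Lemmas 5 and 6, and let $D$ be any component of $R\cup\mathrm{Err}(f)\cup\mathrm{Err}(f')$. Summing the preceding observation over the components contained in $D$ gives $E(f_D)\le E(g_D)$ and $E(f'_D)\le E(g_D)$. By Lemma 6 and the upper bound of Lemma 5,

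$$E(g_D)-E(f^*)\le Cm|R\cap D|\le Cm\kappa(D).$$

The lower bound of Lemma 5 now shows that $\mathrm{Err}(f)$ and $\mathrm{Err}(f')$ each contain at most $C\kappa(D)$ cores of $D$. Together with $R$ they cover $D$, so $|D|\le C\kappa(D)$. For $m\ge m_0$ this rearranges to

$$|D|\le\frac{2C\log M}m\le\frac{\log M}{\log m}.$$

Every maximal run of cores in $D$ is flanked by correctly placed cores or by an end of the query. So the loops of $f$ bordering $D$ have total length at most $2\Lambda|D|$. Replacing $f$ by $f'$ on $D$ is therefore a move. Since Stage 3 has stopped, $E(f_D)\le E(f'_D)$. Summing over $D$ with (9) gives $E(f)\le E(f')$. ∎

## 3 Integrality of Linear Solutions

The relaxation of Xu *et al.* [2003, 2004] can be described as follows. Its $x$ variables give a probability distribution on the offsets of each core. For adjacent cores $k<l$, its $y$ variables give a coupling of their distributions, supported on $o_k\le o_l$. The objective is the sum of the expected values of the terms of $E$.

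On a diffuse template, the relaxation can choose a separate coupling for each contact. The effect of this freedom is measured by a small transportation problem. Define

$$\vartheta(\tau,a,b)=\min_\pi\sum_{a',b'}\pi(a',b')\big(\mathrm{Pair}(\tau,a',b')-\mathrm{Pair}(\tau,a,b)\big).\tag{11}$$

Here $\pi$ is a nonnegative matrix with $\pi(a,b)=0$. Row $a'$ sums to $Q(a')$ for each $a'\ne a$, and column $b'$ sums to $Q(b')$ for each $b'\ne b$. Such matrices exist and have total mass at most 2. Put

$$\Theta=\delta_1+\frac\Delta2\,\mathbb E\,\vartheta(\tau,a,b).$$

This number depends on the template only through $\Delta$.

**Theorem 3.** *Under assumptions (1)–(5), let the template be diffuse and let $m\ge m_0$.*

*(i) If $\Theta>0$, then with probability at least $1-Me^{-cm}$ the relaxation has a unique optimal solution, namely $f^*$.*

*(ii) If $\Theta<0$, then with high probability its value is at most $\min_fE(f)-|\Theta|N/4$.*

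*Proof.* (i) By linear programming duality for (11), there are functions $\alpha_{\tau ab}$ on $\Sigma$ such that $\alpha_{\tau ab}(a)=0$ and

$$\alpha_{\tau ab}(a')+\alpha_{\tau ba}(b')\le\mathrm{Pair}(\tau,a',b')-\mathrm{Pair}(\tau,a,b)\quad\text{for all }a',b',\tag{12}$$

$$\sum_{a'}Q(a')\alpha_{\tau ab}(a')+\sum_{b'}Q(b')\alpha_{\tau ba}(b')=\vartheta(\tau,a,b).$$

To obtain this symmetric form, average a dual optimum for $(\tau,a,b)$ with the transpose of one for $(\tau,b,a)$. Since these two triples have the same law, $\mathbb E\alpha_{\tau ab}(a')=\mathbb E\vartheta/2$ for an independent letter $a'$.

For an ordered contact $(i,j)$, let $\alpha_{ij}$ be the function indexed by its label and its true letters. Define $F(f)$ from $E(f)$ by replacing each pair term with $\alpha_{ij}(s_{f(i)})+\alpha_{ji}(s_{f(j)})$.

In any feasible solution, the couplings of consecutive cores define a Markov chain of offsets. This is a random alignment with marginals $x$, as in Theorem 3 of [Xu *et al.*, 2004]. By (12), the objective minus $E(f^*)$ is at least the average of $F(f)-F(f^*)$ over this random alignment. It therefore suffices to show that $F(f)>F(f^*)$ for all $f\ne f^*$.

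The difference $F(f)-F(f^*)$ is additive over the maximal runs of misplaced cores, so consider a single run of $k$ cores. For a residue $i$ in the run, the letter $s_{f(i)}$ is independent of $\alpha_{ij}$ unless $f(i)=f^*(j)$. The image of a core meets at most two true core positions. As the template is diffuse, at most two contacts per core are exceptional in this way.

The expected difference is thus at least $\Theta mk-Ck\ge\Theta mk/2$. By (1), the difference is nonpositive with probability at most $2e^{-cmk}$. There are at most $MC^k$ choices of the run and its offsets. Summing over $k$ proves (i).

(ii) Fix a small $\varepsilon>0$ and a large integer $T$. For an integer $d\ge2$, call core $k$ *slow* if $k>M-d$ or $o^*_{k+d}-o^*_k<T$. Since $\mu>0$, we can choose $d$ so that each core $k\le M-d$ is slow with probability at most $\varepsilon$. These events are independent at distance $d$ or more. So with high probability at most $2\varepsilon M$ cores are slow.

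For $0\le t\le T$, let $f_t$ have offsets $\min(o_k^*+t,\,n-N)$. Mix $f_0=f^*$, with weight $1/2$, and the other $f_t$, with weight $1/(2T)$ each. This is a feasible solution. Call a contact *free* if its cores are not slow and are at least $d$ apart. All but $dM+2\varepsilon\Delta N$ contacts are free. For a free contact, all pairs of the offsets in use are correctly ordered, and no other term uses its coupling. Replace that coupling by the cheapest one.

Consider a free contact with label $\tau$ and true letters $a,b$. Its first end receives the letter $a$ with weight $1/2$, and a letter from $\hat Q$ with weight $1/2$, where $\hat Q$ is the empirical law of the next $T$ letters. Its second end is described likewise by $b$ and $\hat Q'$.

If $\hat Q=\hat Q'=Q$, we can use half of an optimal $\pi$ from (11) and put the remaining mass on $(a,b)$. Relative to the true pair, this costs $\vartheta/2$. In general, correcting the marginals adds at most $C(\|\hat Q-Q\|_1+\|\hat Q'-Q\|_1)$, whose mean is $O(T^{-1/2})$. Any coupling of the letters lifts to a coupling of the offsets.

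Each residue in a core that is not slow contributes $\delta_1/2$ in expectation. The gap terms change by $O(TM)$. So the expected objective minus $E(f^*)$ is at most

$$\Theta N/2+C(\varepsilon+T^{-1/2})N+C(d+T)M\le-|\Theta|N/3,$$

when $\varepsilon$, $T$, $d$ and $m_0$ are chosen in this order. By (1), this difference is within $|\Theta|N/24$ of its mean with high probability.

Finally, assumption (5) gives $\mathbb E[E(f)-E(f^*)]\ge-CM$ for every alignment $f$, and there are at most $C^M$ alignments. For $m\ge m_0$, (1) and a union bound show that with high probability all of them satisfy $E(f)\ge E(f^*)-|\Theta|N/24$. Combining the estimates proves (ii). ∎

For diffuse templates, part (i) gives integrality with high probability once $m\ge C\log M$. The criterion $\Theta>0$ involves neither topology nor length. This is consistent with the weak correlations reported in Table 2 of [Xu *et al.*, 2004].

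In the sign model, (11) either flips both letters together, at no cost, or flips them separately. Thus $\vartheta=\min(0,2\tau ab)$ and $\Theta=-\Delta(1-\rho)/2$. Also $\delta_2=\rho$, and $W_2$ is non-additive. Theorems 2 and 3 give the following separation.

**Corollary 1.** *Consider the sign model on a diffuse $\gamma$-expanding template with $m\ge m_0$. With high probability the linear relaxation has an additive gap of at least $\Delta(1-\rho)N/8$, while the algorithm of Section 2.1 finds an optimal alignment in polynomial time.*

## 4 Conclusion

In the random homolog model with sufficiently long cores, exact threading takes polynomial time with high probability on every bounded-degree contact graph, provided that the singleton scores are informative. On expanding templates, informative non-additive contacts suffice by themselves. On diffuse templates, a finite transportation problem separates the success of the linear relaxation from its failure, and tractability extends beyond that threshold.

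These results have several limits. The constant $m_0$ from the proofs is far larger than a real core, and the algorithm does not certify its answer. The model describes homologous pairs, whereas the experiments of Xu, Li and Xu also contain many unrelated pairs, so we do not derive their figure of 99%. For fixed $m$, large three-dimensional templates have small separators and are not expanding. Theorem 2(a) covers them when the singleton scores are informative. Otherwise we obtain only the approximate recovery of Theorem 1(ii), which needs polylogarithmic core length. It remains open whether contacts alone permit exact polynomial-time threading on every contact graph with cores of constant length.
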